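# Estimating H-Divergences for Any Loss by Tapering the Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

An H-divergence compares two distributions through the optimal loss of a decision problem. Zhao et al. (2022) estimate it from $m$ samples with random error $C\sqrt{\log(1/\delta)/m}$ when the loss is bounded by $C$. We remove the boundedness assumption and replace this term by the Hellinger modulus of continuity of the divergence at radius $\sqrt{\log(1/\delta)/m}$. For each loss, no estimator has worst-case error below a constant multiple of this modulus. Our estimator gives the $i$-th observation a weight proportional to $i^2$. With equal weights the same bound fails by a factor of order $m^{1/4}$. For bounded losses, $C$ improves to $\sqrt{CH}$, where $H$ is the optimal loss. For log loss over a convex model, including the Jensen-Shannon divergence, we obtain a sub-Gaussian null bound with no clipping, moment condition or complexity term.

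## 1 Introduction

A divergence between distributions is useful for data analysis only if its sampling error can be controlled. The H-divergences of Zhao et al. (2022) measure how much harder a decision problem becomes when two distributions $p,q$ are mixed. Their Theorem 2 treats losses with values in $[0,C]$. It gives an estimator $\hat D$ for which each of the following holds with probability at least $1-4e^{-u}$:

$$
\hat D\le C\sqrt{2u/m}\quad\text{if }p=q,\qquad\qquad
|\hat D-D(p\|q)|\le 4\max(\mathcal R_m^p,\mathcal R_m^q)+C\sqrt{2u/m}. \tag{1}
$$

Here $\mathcal R_m$ is the Rademacher complexity of the loss. The first bound holds however rich the action space is. However, the range $C$ can greatly overstate the noise, and it is infinite for log loss.

The usual refinements of bounded differences bring complexity back into the bound. The variance term in Talagrand's inequality contains the expected supremum of the empirical process (Bousquet, 2002; Klein & Rio, 2005), and its unbounded version needs an envelope (Adamczak, 2008). Boucheron & Massart (2011) obtain fast concentration of the empirical excess risk for bounded losses under margin and complexity conditions. Wu & Yang (2026) estimate the optimal loss under exponential integrability. One side of their bound is dimension free, and the other uses metric entropy.

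We show that the random error can be reduced, for every loss, to the Hellinger modulus of the divergence. This modulus is the classical two-point lower bound (Le Cam, 1973). It is known to govern the estimation of linear functionals over convex models (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Here it controls the fluctuations of an arbitrary nonlinear functional.

The main tool is a property of the empirical distribution with weights proportional to $1,4,9,\dots,m^2$: it satisfies Gaussian concentration in Hellinger distance, with constants that depend on neither the sample space nor the sampling distribution. We prove this by the transportation method of Marton (1986) and Talagrand (1996). The closest results we know concern other random measures. Stannat (2000) proved a Poincaré inequality in this geometry for the Dirichlet process, which underlies the Bayesian bootstrap (Rubin, 1981), and showed that the log-Sobolev inequality fails on infinite type spaces. Gozlan et al. (2021) proved transport inequalities for point processes with unit weights. Their quadratic inequality requires one on the base space, and their universal inequality uses Marton's weak cost.

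## 2 Background

### 2.1 H-Entropy and H-Divergence

Let $\mathcal X$ be a standard Borel space and $\ell:\mathcal X\times\mathcal A\to[0,\infty]$ a loss. Distributions on $\mathcal X$ need not have densities. The H-entropy (DeGroot, 1962) is the concave function

$$H(p)=\inf_{a\in\mathcal A}\mathbb E_p[\ell(X,a)].$$

We assume that $H$ is finite on finitely supported distributions. We also assume that infima and suprema over $\mathcal A$ are measurable functions of the sample.

Let $\phi:\mathbb R^2\to\mathbb R$ be continuous, with $\phi(0,0)=0$ and $\phi(\theta,\lambda)>0$ when $\theta+\lambda>0$. Writing $r=(p+q)/2$, the H-divergence of Zhao et al. is

$$D(p\|q)=\phi\big(H(r)-H(p),\,H(r)-H(q)\big).$$

The choice $\phi(\theta,\lambda)=(\theta+\lambda)/2$ gives the *H-Jensen Shannon divergence*. This family contains the Jensen-Shannon divergence and every squared maximum mean discrepancy. For a bounded loss we write $\mathcal R_m^p=\mathbb E\sup_a\frac1m\sum_i\epsilon_i\ell(X_i,a)$, with independent $X_i\sim p$ and independent uniform signs $\epsilon_i$.

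Throughout, $m\ge3$, and $c$ denotes an absolute constant that may change between appearances.

### 2.2 Hellinger Distance

For finitely supported nonnegative measures, let $h(M,M')=\|\sqrt M-\sqrt{M'}\|_2$. For finitely supported distributions, define the Hellinger angle $\rho(P,P')=\arccos\sum_x\sqrt{P(x)P'(x)}$. Then $h=2\sin(\rho/2)$, and

$$\mathrm{TV}\le h\le\rho\le\frac{\pi}{2\sqrt2}\,h. \tag{2}$$

The reverse triangle inequality, applied at each point, gives

$$h^2\Big(\sum_iM_i,\sum_iM_i'\Big)\le\sum_ih^2(M_i,M_i'). \tag{3}$$

In particular, taking an image under a map, or an average of such images, does not increase $\rho$.

Finally, $\sqrt P$ and $\sqrt{P'}$ are joined by a great-circle arc of length $\rho(P,P')$ consisting of nonnegative unit vectors. Subdividing this arc shows that the modulus of continuity $\omega$ of any function with respect to $\rho$ satisfies

$$\omega(j\varepsilon)\le j\,\omega(\varepsilon),\qquad j=1,2,\dots \tag{4}$$

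## 3 Estimator and Theoretical Properties

### 3.1 Tapered H-Jensen Shannon Estimator

We begin with the special case in which the estimator is simplest.

**Definition 1** (Tapered empirical distribution). For a sequence $z=(z_1,\dots,z_m)$, let

$$P_z=\sum_{i=1}^mw_i\delta_{z_i},\qquad w_i=\frac{6i^2}{m(m+1)(2m+1)}\le\frac3m .$$

Draw $x_i\sim p$, $x_i'\sim q$ and fair bits $b_i$ for $i\le m$, all independently. Set $(y_i,y_i')=(x_i,x_i')$ if $b_i=1$, and $(y_i,y_i')=(x_i',x_i)$ otherwise. Each of $y$ and $y'$ is an i.i.d. sample from $r$. Let $\tilde p,\tilde q,\tilde r,\tilde r'$ be the tapered empirical distributions of $x,x',y,y'$. We estimate the H-Jensen Shannon divergence by

$$\tilde D=\tfrac12\big(H(\tilde r)+H(\tilde r')-H(\tilde p)-H(\tilde q)\big). \tag{5}$$

This requires four weighted loss minimizations and no tuning parameter. Using a mixture sample of size $m$ to cancel overfitting is the idea of Zhao et al. We add the complementary sample $y'$ and the weights.

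### 3.2 General Tapered Estimator

Since $\tilde p+\tilde q=\tilde r+\tilde r'$, the following definition extends (5).

**Definition 2** (Tapered estimator). For any $\phi$, let $\tilde D=D(\tilde p\|\tilde q)-D(\tilde r\|\tilde r')$.

Two quantities describe its error.

**Definition 3** (Modulus and optimism). The Hellinger modulus of $D$ is

$$\Omega(\varepsilon)=\sup\big\{|D(P\|Q)-D(P'\|Q')|:\ \rho(P,P')\le\varepsilon,\ \rho(Q,Q')\le\varepsilon\big\},$$

where all four distributions are finitely supported. If $H(s)<\infty$ and $z$ is an i.i.d. sample from $s$, the optimism is $\beta_m(s)=H(s)-\mathbb EH(P_z)$. We write $\beta=\max\{\beta_m(p),\beta_m(q),\beta_m(r)\}$.

The modulus $\Omega$ satisfies (4). It is therefore finite exactly when $D$ is bounded on finitely supported pairs. The quantity $\beta$ is defined whenever $H(r)<\infty$, because $H(p),H(q)\le2H(r)$.

### 3.3 Properties of Tapering

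The key property is that any two likely sets of samples contain a pair of samples whose tapered distributions are close. All proofs are in Appendix A.

**Proposition 1** (Hellinger concentration). *Let $\lambda$ be a distribution on a standard Borel space $\mathcal Z$, and let $A,B\subset\mathcal Z^m$ have positive probability under $\lambda^m$. There exist $z\in A$ and $z'\in B$ with*

$$\rho(P_z,P_{z'})\le\frac{\pi}{\sqrt m}\left(\sqrt{\log\frac1{\lambda^m(A)}}+\sqrt{\log\frac1{\lambda^m(B)}}+\frac1{\sqrt3}\right).$$

Intuitively, replacing an observation of weight $1/m$ can cost $2/m$ in squared Hellinger distance. Under tapering, observations can enter and leave at the low-weight end of the sequence at almost no cost, while the others shift by a few positions.

Tapering increases the optimism no more than discarding about two thirds of the data would.

**Lemma 1.** *Suppose $H(s)<\infty$, and let $\hat s_k$ be the ordinary empirical distribution of $k=\lfloor m/3\rfloor$ draws from $s$. Then $0\le\beta_m(s)\le H(s)-\mathbb EH(\hat s_k)$. If $\ell$ is bounded, then also $\beta\le12\max(\mathcal R^p_m,\mathcal R^q_m)$.*

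### 3.4 Convergence and Optimality

We now state the main result.

**Theorem 1.** *Let $\ell$ and $\phi$ be any choices for which $\Omega$ is finite. For all distributions $p,q$ and all $u\ge1$:*

1. $\Pr\big[\,|\tilde D|>16\,\Omega(\sqrt{u/m})\,\big]\le2e^{-u}$ *if $p=q$.*
2. $\Pr\big[\,|\tilde D-\mathbb E\tilde D|>46\,\Omega(\sqrt{u/m})\,\big]\le2e^{-u}$.
3. *For the H-Jensen Shannon divergence with $H(r)<\infty$, we have $|\mathbb E\tilde D-D(p\|q)|\le\beta$. Hence*
$$\Pr\big[\,|\tilde D-D(p\|q)|>\beta+46\,\Omega(\sqrt{u/m})\,\big]\le2e^{-u}.$$

Le Cam's two-point argument shows that the modulus term is unavoidable for each individual loss.

**Theorem 2.** *Fix any $\ell$ and $\phi$, any $0<u\le m$, and any $0\le t<\frac14\Omega(\sqrt{u/m})$. Every estimator $T$, possibly randomized, that uses $m$ draws from each distribution satisfies*

$$\sup_{p,q}\Pr\big[\,|T-D(p\|q)|>t\,\big]\ge\tfrac14e^{-u}.$$

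In particular, the one assumption of Theorem 1 is necessary. If $\Omega$ is infinite, no estimator has a finite distribution-free error bound at high confidence.

Under the hypotheses of Zhao et al., $0\le\ell\le C$ and $\phi$ is 1-Lipschitz in the $\infty$-norm. Then (2) gives $\Omega(\varepsilon)\le2C\varepsilon$. The same estimator in fact adapts to the size of the optimal loss.

**Corollary 1** (Bounded losses). *Suppose $0\le\ell\le C$ and $\phi$ is 1-Lipschitz in the $\infty$-norm. For $u\ge1$, put*

$$\Delta=\sqrt{\frac{C\,H(r)\,u}{m}}+\frac{Cu}m .$$

*With probability at least $1-10e^{-u}$,*

$$|\tilde D|\le c\Delta\quad\text{if }p=q,\qquad\qquad|\tilde D-D(p\|q)|\le2\beta+c\Delta\le24\max(\mathcal R_m^p,\mathcal R_m^q)+c\Delta .$$

Since $H(r)\le C$, this recovers both bounds in (1) up to absolute constants (the range $u>m$ is trivial). The deviation term has smaller order when $H(r)\ll C$ and $u\ll m$.

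### 3.5 Relationship to Equal Weights

Let $\hat p,\hat q,\hat r$ be the ordinary empirical distributions of $x,x',y$. For the H-Jensen Shannon divergence, the estimator in (1) is $\hat D=H(\hat r)-\frac12(H(\hat p)+H(\hat q))$. No sharper analysis of $\hat D$ can give Theorem 1 or Corollary 1.

**Proposition 2.** *There is $c_0>0$ such that, for all large $m$, some loss with values in $[0,1]$ has the following properties for the H-Jensen Shannon divergence.*

1. *$H\le m^{-1/2}$ and $\Omega(\varepsilon)\le4m^{-1/4}\varepsilon$. Thus $\Pr[|\tilde D|>64\sqrt u\,m^{-3/4}]\le2e^{-u}$ for all $p=q$ and $u\ge1$.*
2. *For some $p=q$, $\Pr[\hat D\ge m^{-1/2}]\ge c_0$. On the same event, the equal-weight version of (5) is at least $m^{-1/2}/2$.*

## 4 Application: Two Sample Tests with Log Loss

In this section $D$ is the H-Jensen Shannon divergence.

### 4.1 Level and Power

Consider the test that rejects $p=q$ when $\tilde D>16\,\Omega(\sqrt{u/m})$. By Theorem 1, its type I error is at most $2e^{-u}$. Its type II error is at most $2e^{-u}$ whenever $D(p\|q)>\beta+62\,\Omega(\sqrt{u/m})$. To use the test we need a bound on $\Omega$.

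### 4.2 Convex Models

A loss is *$\eta$-mixable* (Vovk, 1998) if for all $a,a'\in\mathcal A$ and $t\in[0,1]$ there is $a''\in\mathcal A$ with

$$e^{-\eta\ell(x,a'')}\ge(1-t)e^{-\eta\ell(x,a)}+te^{-\eta\ell(x,a')}\qquad\text{for all }x.$$

Log loss over a convex family of densities is 1-mixable. When $0<\sup_aa(x)<\infty$, we make this loss nonnegative by adding $\log\sup_aa(x)$, which cancels from the divergence. Examples include all Gaussian location mixtures with a fixed covariance. They also include all distributions on a countable set, which gives the Jensen-Shannon divergence.

**Corollary 2** (Mixable losses). *If $\ell$ is $\eta$-mixable, then $\Omega(\varepsilon)\le5\varepsilon/\eta$. In particular, for all $p=q$ and $u\ge1$,*

$$\Pr\Big[\,|\tilde D|>\frac{80}\eta\sqrt{\frac um}\,\Big]\le2e^{-u}.$$

*Moreover, let $\Lambda=\log(em)$. For any $p,q$ with $H(r)<\infty$, with probability at least $1-4e^{-u}$,*

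$$|\tilde D-\mathbb E\tilde D|\le c\left(\sqrt{\frac{(D(p\|q)+\beta)\,u\Lambda}{\eta m}}+\frac{u\Lambda}{\eta m}\right).$$

The null bound holds even when $H(p)=\infty$. It is compatible with the impossibility of estimating the Jensen-Shannon divergence in general, noted by Zhao et al. That obstruction lies entirely in the bias, which vanishes under the null.

**Corollary 3** (Finite mixtures). *Let $\ell$ be log loss over the convex hull of $d$ arbitrary densities, at least one of which is positive at each point of $\mathcal X$. For all $p,q$ and $u\ge1$, with probability at least $1-4e^{-u}$,*

$$|\tilde D|\le c\,\frac{\sqrt{du\Lambda}+u\Lambda}m\quad\text{if }p=q,\qquad\quad
|\tilde D-D(p\|q)|\le c\left(\sqrt{\frac{D(p\|q)\,u\Lambda}m}+\frac{d+u\Lambda}m\right).$$

Here the model may be misspecified, and its likelihood ratios may be unbounded.

## A Proofs

### A.1 Hellinger Concentration

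We first need a transport inequality. Attach a copy of $[0,1]$ to each $z\in\mathcal Z$ and join the copies at $0$. Formally, on $\mathcal Z\times[0,1]$ define the Borel cost

$$\mathsf d\big((z,t),(z',t')\big)^2=h^2(t^2\delta_z,t'^2\delta_{z'})=\begin{cases}(t-t')^2,&z=z',\\ t^2+t'^2,&z\ne z'.\end{cases}$$

This is the cone description of the Hellinger distance (see Liero et al., 2018). The common endpoint will act as a reservoir of mass, like the boundary in Figalli & Gigli (2010). Let $\mu=\lambda\otimes\mathrm{Unif}[0,1]$.

**Lemma 2.** *For every distribution $\nu$ with a bounded density relative to $\mu^m$, there is a coupling $V\sim\nu$, $V'\sim\mu^m$ with*

$$\mathbb E\sum_{i=1}^m\mathsf d(V_i,V_i')^2\le2\,\mathrm{KL}(\nu\|\mu^m).$$

*Proof of Lemma 2.* We first treat one coordinate, with $\nu=f\mu$ for any density $f$. For $t\in[0,1]$ and $s>0$, define

$$G_z(t)=\int_t^1f(z,v)\,dv,\qquad T_z(s)=\mathrm{Leb}\{t\in[0,1]:G_z(t)>s\},\qquad T^0(s)=(1-s)_+ .$$

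For $\lambda$-almost every $z$, the function $G_z$ is finite, continuous and nonincreasing. Thus $t<T_z(s)$ if and only if $s<G_z(t)$. Likewise, $t<T^0(s)$ if and only if $s<1-t$.

**The coupling.** Give $\mathcal Z\times(0,\infty)$ the measure $\lambda\otimes\mathrm{Leb}$. The sets $U=\{s<G_z(0)\}$ and $U^0=\{s<1\}$ both have mass one. The map $(z,s)\mapsto(z,T_z(s))$ sends the measure restricted to $U$ to $\nu$. The map $(z,s)\mapsto(z,T^0(s))$ sends the measure restricted to $U^0$ to $\mu$.

Couple the two restrictions by using the same point on $U\cap U^0$, and independent points of $U\setminus U^0$ and $U^0\setminus U$ otherwise. We always have $\mathsf d^2\le t^2+t'^2$. Also, $T^0$ vanishes outside $U^0$ and $T_z$ vanishes outside $U$. Therefore

$$\mathbb E\,\mathsf d(V,V')^2\le\int\lambda(dz)\int_0^\infty\big(T_z(s)-T^0(s)\big)^2ds. \tag{6}$$

**The cost.** For fixed $z$ and $s$,

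$$\big(T_z(s)-T^0(s)\big)^2=2\int_0^1\big(t-T^0(s)\big)\big(\mathbf 1\{t<T_z(s)\}-\mathbf 1\{t<T^0(s)\}\big)\,dt.$$

The integrand is nonnegative. By Tonelli's theorem,

$$\int_0^\infty(T_z-T^0)^2\,ds=2\int_0^1\int_{1-t}^{G_z(t)}\big(t-T^0(s)\big)\,ds\,dt,$$

where the inner integral is oriented. For $0<t<1$, we have $t-T^0(s)=\int_{1-t}^s\mathbf 1\{v<1\}\,dv$. Since $0\le\mathbf 1\{v<1\}\le1/v$, this number lies between $0$ and $\log\frac s{1-t}$.

Let $\psi(v)=v\log v-v+1\ge0$. The inner integral is therefore at most

$$\int_{1-t}^{G_z(t)}\log\frac s{1-t}\,ds=(1-t)\,\psi\Big(\frac{G_z(t)}{1-t}\Big)\le\int_t^1\psi(f(z,v))\,dv\le\int_0^1\psi(f(z,v))\,dv,$$

where the first inequality is Jensen's. Hence (6) is at most $2\int\psi(f)\,d\mu=2\,\mathrm{KL}(\nu\|\mu)$.

**Several coordinates.** Construct the pairs $(V_i,V_i')$ in order. Given the earlier pairs, apply the coupling above to $\nu(\,\cdot\mid V_1,\dots,V_{i-1})$ and $\mu$. The construction is explicit in the conditional density, so it is measurable in the past. Then $V\sim\nu$ and $V'\sim\mu^m$. The chain rule for relative entropy finishes the proof. $\square$

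*Proof of Proposition 1.* Take $v=((z_i,t_i))_{i\le m}$ with distinct $t_i$, and let $t_{(1)}<\dots<t_{(m)}$ be their order statistics. Let $W(v)\in\mathcal Z^m$ list the $z_i$ in increasing order of $t_i$. Put $M_v=\sum_it_i^2\delta_{z_i}$.

Under $\mu^m$, the sequence $W$ has law $\lambda^m$ and is independent of the order statistics. Let $\nu_A$ be $\mu^m$ conditioned on $W\in A$. Then

$$\mathrm{KL}(\nu_A\|\mu^m)=K_A:=\log\frac1{\lambda^m(A)},$$

and the order statistics have the same law under $\nu_A$ as under $\mu^m$.

Set

$$S=\sum_{i=1}^m\Big(\frac i{m+1}\Big)^2=\frac{m(2m+1)}{6(m+1)}\ge\frac m4 .$$

By (3) and the formula for the variance of a uniform order statistic,

$$\mathbb E_{\nu_A}h^2\big(M_v,\,S\,P_{W(v)}\big)\le\sum_i\mathbb E\Big(t_{(i)}-\frac i{m+1}\Big)^2=\sum_i\frac{i(m+1-i)}{(m+1)^2(m+2)}=\frac m{6(m+1)}\le\frac16 .$$

The same statements hold for $B$.

Use Lemma 2 to couple each of $V^A\sim\nu_A$ and $V^B\sim\nu_B$ with $V\sim\mu^m$, and glue the two couplings along $V$. By (3), $\mathbb Eh^2(M_{V^A},M_V)\le2K_A$, and similarly for $B$. The triangle and Minkowski inequalities give

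$$\sqrt S\,\Big(\mathbb E\,h^2\big(P_{W(V^A)},P_{W(V^B)}\big)\Big)^{1/2}\le\sqrt{2K_A}+\sqrt{2K_B}+\frac2{\sqrt6}.$$

Almost surely $W(V^A)\in A$ and $W(V^B)\in B$. So some $z\in A$ and $z'\in B$ satisfy

$$h(P_z,P_{z'})\le\frac{2\sqrt2}{\sqrt m}\Big(\sqrt{K_A}+\sqrt{K_B}+\frac1{\sqrt3}\Big).$$

The claim follows from (2). $\square$

### A.2 The Main Theorems

We use Proposition 1 through the following lemma.

**Lemma 3.** *Let $F$ be a real function on the finitely supported distributions on $\mathcal Z$, with finite modulus $\omega(\varepsilon)=\sup_{\rho(P,P')\le\varepsilon}|F(P)-F(P')|$. Let $Y=F(P_z)$ with $z\sim\lambda^m$, and assume $Y$ is measurable. For $u\ge1$, each of the following holds with probability at least $1-2e^{-u}$.*

*(a) $|Y-y_0|\le8\,\omega(\sqrt{u/m})$, where $y_0$ is any fixed median of $Y$.*

*(b) $|Y-\mathbb EY|\le23\,\omega(\sqrt{u/m})$.*

*(c) $|Y-\mathbb EY|\le c\big(L\sqrt{u\,\mathbb EY/m}+L^2u/m\big)$, provided that $F\ge0$ and $\sqrt F$ is $L$-Lipschitz for $\rho$.*

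*Proof of Lemma 3.* (a) Let $A=\{Y>y_0+8\omega(\sqrt{u/m})\}$ and $B=\{Y\le y_0\}$, so that $\lambda^m(B)\ge1/2$. Suppose $\lambda^m(A)>e^{-u}$. Proposition 1 gives $z\in A$ and $z'\in B$ with

$$\rho(P_z,P_{z'})\le\frac\pi{\sqrt m}\Big(\sqrt u+\sqrt{\log2}+\frac1{\sqrt3}\Big)\le8\sqrt{\frac um}.$$

By (4), $F(P_z)-F(P_{z'})\le8\omega(\sqrt{u/m})$, a contradiction. The lower tail follows by considering $-F$.

(b) Put $\omega_1=\omega(1/\sqrt m)$. Part (a) with $u=j^2$, together with (4), gives $\Pr[|Y-y_0|>8j\omega_1]\le2e^{-j^2}$ for integers $j\ge1$. Hence

$$\mathbb E|Y-y_0|\le8\omega_1\Big(1+2\sum_{j\ge1}e^{-j^2}\Big)\le15\,\omega_1 .$$

Combine this with (a).

(c) Let $G=\sqrt Y$. By (b), $|G-\mathbb EG|\le23L\sqrt{u/m}$ with probability at least $1-2e^{-u}$. Integrating this tail gives $\operatorname{Var}G\le cL^2/m$. The claim follows from $\mathbb EG\le\sqrt{\mathbb EY}$ and the identity

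$$Y-\mathbb EY=2\,\mathbb EG\,(G-\mathbb EG)+(G-\mathbb EG)^2-\operatorname{Var}G.\qquad\square$$

*Proof of Lemma 1.* For each $a$, we have $\mathbb EH(P_z)\le\mathbb E_s\ell(X,a)$. Hence $\beta_m(s)\ge0$.

Since $0\le w_i\le1/k$ and $\sum_iw_i=1$, the vector $w$ is a convex combination of the vectors $\mathbf 1_I/k$ with $|I|=k$. Concavity of $H$ then gives $\mathbb EH(P_z)\ge\mathbb EH(\hat s_k)$.

Now let $\ell$ be bounded. Symmetrization gives

$$\beta_m(s)\le\mathbb E\sup_a\sum_iw_i\big(\mathbb E_s\ell(X,a)-\ell(X_i,a)\big)\le2\,\mathbb E\sup_a\sum_iw_i\epsilon_i\ell(X_i,a).$$

The last expectation is convex and even in each $w_i$, so it is nondecreasing in each $|w_i|$. Raising all weights to $3/m$ gives $\beta_m(s)\le6\mathcal R^s_m$.

For a sample from $r$, condition on which observations come from $p$ and which come from $q$, and split the supremum in two. The same monotonicity gives $\mathcal R^r_m\le\mathcal R^p_m+\mathcal R^q_m$. $\square$

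*Proof of Theorem 1.* The triples $z_i=(x_i,x_i',b_i)$ are i.i.d. Each of $\tilde p,\tilde q,\tilde r,\tilde r'$ is the image of $P_z$ under a fixed map. Taking images does not increase $\rho$, so $\tilde D=F(P_z)$ for a function $F$ with modulus at most $2\Omega$. Lemma 3(b) gives part 2.

If $p=q$, the transformation $(x,x',b)\mapsto(y,y',b)$ preserves the joint law and changes the sign of $\tilde D$. Thus $\tilde D$ has a symmetric law, and $0$ is both its mean and a median. Lemma 3(a) gives part 1.

For part 3, take expectations in (5):

$$\mathbb E\tilde D-D(p\|q)=\tfrac12\big(\beta_m(p)+\beta_m(q)\big)-\beta_m(r).$$

By Lemma 1, this is a difference of two numbers in $[0,\beta]$. $\square$

*Proof of Theorem 2.* Let $\varepsilon=\frac12\sqrt{u/m}\le\frac12$. By (4), $\Omega(\varepsilon)>2t$. Choose finitely supported pairs $(p_0,q_0)$ and $(p_1,q_1)$ with $\rho(p_0,p_1)\le\varepsilon$ and $\rho(q_0,q_1)\le\varepsilon$, whose divergences differ by more than $2t$.

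Let $\mathbb P_j=p_j^m\otimes q_j^m$. Since $\cos\varepsilon\ge e^{-\varepsilon^2}$ on $[0,1]$,

$$\sum\sqrt{\mathbb P_0\mathbb P_1}\ge(\cos\varepsilon)^{2m}\ge e^{-u/2}.$$

No output lies within $t$ of both divergences. So the two error probabilities sum to at least

$$\sum\min(\mathbb P_0,\mathbb P_1)\ge\tfrac12\Big(\sum\sqrt{\mathbb P_0\mathbb P_1}\Big)^2\ge\tfrac12e^{-u},$$

where the first inequality is Cauchy-Schwarz. $\square$

### A.3 Bounded Losses

*Proof of Corollary 1.* For finitely supported $P$,

$$\sqrt{H(P)}=\inf_a\big\|\sqrt{\ell(\cdot,a)}\,\sqrt P\big\|_2 .$$

Hence $\sqrt H$ is $\sqrt C$-Lipschitz for $h$, and therefore for $\rho$.

Let $\bar r=(\tilde p+\tilde q)/2=(\tilde r+\tilde r')/2$. Consider the five distributions $\tilde p,\tilde q,\tilde r,\tilde r',\bar r$, whose population versions are $p,q,r,r,r$. Each is a function of $P_z$ that does not increase $\rho$, and each has expected entropy at most $2H(r)$. By Lemma 3(c), with probability at least $1-10e^{-u}$, all five entropies are within $t=c\Delta$ of their means. We work on this event.

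If $p=q$, the first four means coincide. The Lipschitz property of $\phi$ gives

$$|\tilde D|\le\max\big\{|H(\tilde p)-H(\tilde r)|,\ |H(\tilde q)-H(\tilde r')|\big\}\le2t .$$

In general, concavity gives $\mathbb EH(\tilde r)\le\mathbb EH(\bar r)\le H(r)$. So in all five cases the population entropy minus the sample entropy lies in $[-t,\beta+t]$. It follows that

$$|D(\tilde p\|\tilde q)-D(p\|q)|\le\beta+2t,\qquad|D(\tilde r\|\tilde r')-D(r\|r)|\le\beta+2t .$$

Since $D(r\|r)=0$, we get $|\tilde D-D(p\|q)|\le2\beta+4t$. Lemma 1 bounds $\beta$. $\square$

*Proof of Proposition 2.* Let $\mathcal X=[-1,1]$ and $\tau=m^{-1/2}$. One action has the constant loss $\tau$. The other actions are the sets $I\subset(0,1]$ with at most $\lfloor m/2\rfloor$ elements, with loss $\ell(x,I)=\mathbf 1\{x>0,\ x\notin I\}$.

Clearly $H\le\tau$. Since $\sqrt H$ is 1-Lipschitz, $H$ is $2\sqrt\tau$-Lipschitz. Hence $\Omega(\varepsilon)\le4\sqrt\tau\,\varepsilon$, and part 1 follows from Theorem 1.

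For part 2, let $p=q$ be uniform. Let $N_p,N_q,N_r$ count the positive entries of $x,x',y$. Within each sample the entries are almost surely distinct, so

$$H(\hat p)=\min\big\{\tau,\ (N_p-\lfloor m/2\rfloor)_+/m\big\},$$

and similarly for $\hat q$ and $\hat r$. After centering and dividing by $\sqrt m$, the three counts converge in law to a Gaussian vector with the nonsingular covariance

$$\frac14\begin{pmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1\end{pmatrix}.$$

The event $\{N_p\le m/2,\ N_q\le m/2,\ N_r\ge m/2+\sqrt m\}$ therefore has a positive limiting probability. On this event, $H(\hat p)=H(\hat q)=0$ and $H(\hat r)=\tau$. Both claims follow, since $H\ge0$. $\square$

### A.4 Mixable Losses

*Proof of Corollary 2.* Rescaling the loss, we may assume $\eta=1$. The first two steps adapt the standard passage from mixability to a variance bound (see van Erven et al., 2015).

**Optimal actions.** Fix a finite set $E\subset\mathcal X$. Let $K$ be the closure of

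$$\{v\in[0,1]^E:\ v\le e^{-\ell(\cdot,a)}\text{ for some }a\}.$$

This set is compact, and it is convex by mixability. It contains a strictly positive vector $v^0$, because $H$ is finite at the uniform distribution on $E$. For $P$ supported in $E$,

$$H(P)=\min_{v\in K}\mathbb E_P[-\log v].$$

For $0<\gamma<1$, restricting the minimum to $(1-\gamma)K+\gamma v^0$ gives a Lipschitz function of $P$ within $-\log(1-\gamma)$ of $H$. So $H$ is continuous on the simplex, and it suffices to prove our Lipschitz estimates for distributions with full support on $E$.

For such $P$, a minimizer $v_P$ is strictly positive. First-order optimality gives

$$\mathbb E_P[v/v_P]\le1\qquad\text{for all }v\in K. \tag{7}$$

**A second moment bound.** Let $R=(P+Q)/2$, $\xi=\log(v_P/v_R)$ and $\zeta=\log(v_Q/v_R)$. Let $Y$ be distributed, with equal probabilities, as $\xi$ under $P$ or as $\zeta$ under $Q$. Write $D=D(P\|Q)$. By (7) and $P,Q\le2R$,

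$$\mathbb EY=D,\qquad\mathbb Ee^{-Y}\le1,\qquad\mathbb Ee^Y\le2 .$$

Thus $0\le D\le\log2$. Also $\mathbb E\chi(Y)\le D$, where $\chi(y)=e^{-y}-1+y\ge0$.

We have $y^2\le(2+y_+)\chi(y)$ for all real $y$. For $y\ge T\ge2$, we also have $y^2\le T^2e^{-T}e^y$. Therefore

$$\mathbb EY^2\le(2+T)D+2T^2e^{-T}.$$

If $D>0$, take $T=2\log(e/D)$ and use $D\log(e/D)\le1$. If $D=0$, let $T\to\infty$. In both cases,

$$\mathbb EY^2\le6D\log(e/D), \tag{8}$$

where the right side is read as $0$ at $D=0$.

**Differentiating along arcs.** Take two fully supported pairs at angles at most $\varepsilon$. Join them by constant-speed great-circle arcs $P_s=\alpha_s^2$ and $Q_s=\kappa_s^2$ for $0\le s\le1$. Then $\|\dot\alpha_s\|_2,\|\dot\kappa_s\|_2\le\varepsilon$.

The arcs stay in the interior of the simplex, where the concave function $H$ is locally Lipschitz. So $H(P_s)$, $H(Q_s)$ and $H(R_s)$ are absolutely continuous. The smooth function $s'\mapsto\mathbb E_{P_{s'}}[-\log v_{P_s}]$ lies above $H(P_{s'})$ and equals it at $s'=s$. The two derivatives therefore agree wherever $H(P_s)$ is differentiable. The same holds for $Q_s$ and $R_s$.

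Hence, for almost every $s$, the function $D_s=D(P_s\|Q_s)$ satisfies

$$|\dot D_s|=\Big|\sum_E\alpha_s\dot\alpha_s\xi+\sum_E\kappa_s\dot\kappa_s\zeta\Big|\le2\varepsilon\sqrt{\mathbb EY^2}\le2\varepsilon\sqrt{6D_s\log(e/D_s)}, \tag{9}$$

by Cauchy-Schwarz and (8). The right side is at most $5\varepsilon$. This proves $\Omega(\varepsilon)\le5\varepsilon$, and Theorem 1 gives the null bound.

**The refined bound.** For $0\le t\le1$, we have $t\log(e/t)\le\Lambda(t+1/m)$. By (9), $\sqrt{D+1/m}$ changes by at most $\sqrt{6\Lambda}\,\varepsilon$ along the arcs. We can therefore apply Lemma 3(c), with $L=\sqrt{6\Lambda}$, to both $D(\tilde p\|\tilde q)+1/m$ and $D(\tilde r\|\tilde r')+1/m$. Since $\mathbb EH\big((\tilde p+\tilde q)/2\big)\le H(r)$,

$$\mathbb ED(\tilde p\|\tilde q)\le D(p\|q)+\beta,\qquad\mathbb ED(\tilde r\|\tilde r')\le\beta .$$

A union bound finishes the proof, with the contribution of $1/m$ absorbed into $cu\Lambda/m$. $\square$

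*Proof of Corollary 3.* By Theorem 1(3), Corollary 2, and the fact that $\mathbb E\tilde D=0$ when $p=q$, it suffices to show $\beta\le cd/m$. We use a leave-one-out argument in the spirit of Koren & Levy (2015).

Call the densities $f_1,\dots,f_d$. Put $g_j=f_j/\max_lf_l$ and $a_\theta=\sum_j\theta_jg_j$ for $\theta$ in the simplex. The normalized loss is $-\log a_\theta$, and $0\le H\le\log d$.

Fix $x_1,\dots,x_n$ with $n\ge2$. Let $\hat\theta$ maximize the likelihood of all the points, and let $\hat\theta^{-i}$ do so without $x_i$. Let $\tau_1,\dots,\tau_n$ be the diagonal entries of the orthogonal projection onto the span of the $d$ vectors $(g_j(x_l)/a_{\hat\theta}(x_l))_{l\le n}$. Then $\sum_i\tau_i\le d$.

For fixed $i$, put

$$\xi_l=\frac{a_{\hat\theta^{-i}}(x_l)}{a_{\hat\theta}(x_l)}-1,\qquad\sigma^2=\sum_{l\ne i}\xi_l^2,\qquad\Gamma_i=\sum_{l\ne i}\log(1+\xi_l).$$

The vector $\xi$ lies in that span, so $\xi_i^2\le\tau_i(\xi_i^2+\sigma^2)$. Optimality of $\hat\theta$ gives $\sum_l\xi_l\le0$. Since $\log(1+v)\le v-v^2/(2+2\sigma)$ for $-1<v\le\sigma$, and $\xi_i\ge-1$,

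$$\Gamma_i\le-\xi_i-\frac{\sigma^2}{2+2\sigma}\le1 .$$

We claim that $\Gamma_i\le17\tau_i$. This is immediate if $\tau_i>1/17$. Otherwise $|\xi_i|\le\gamma\sigma$, where $\gamma^2=\tau_i/(1-\tau_i)\le1/16$. If $\sigma\ge1$, then $\Gamma_i\le\sigma/4-\sigma/4=0$. If $\sigma\le1$, then $\Gamma_i\le\gamma\sigma-\sigma^2/4\le\gamma^2\le2\tau_i$. This proves the claim.

Now let the points be i.i.d. from any distribution $s$. Summing over $i$ and taking expectations gives

$$n(n-1)\big(\mathbb EH(\hat s_n)-\mathbb EH(\hat s_{n-1})\big)=\mathbb E\sum_i\Gamma_i\le17d. \tag{10}$$

Next we show that $\liminf_n\mathbb EH(\hat s_n)\ge H(s)$. Given $\delta>0$, round the coordinates of $\theta$ up to multiples of $\delta/d$ and renormalize. This produces a finite set $\Theta_\delta$ such that every $\theta$ satisfies $\theta\le(1+\delta)\theta'$ coordinatewise for some $\theta'\in\Theta_\delta$. Hence

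$$H(\hat s_n)\ge\min_{\theta'\in\Theta_\delta}\mathbb E_{\hat s_n}[-\log a_{\theta'}]-\delta .$$

The strong law for nonnegative variables and Fatou's lemma give the stated inequality, on letting $\delta\to0$.

Finally, divide (10) by $n(n-1)$ and sum over $n>k$. This gives $H(s)-\mathbb EH(\hat s_k)\le17d/k$. By Lemma 1, $\beta\le17d/\lfloor m/3\rfloor\le85d/m$. $\square$

## B Discussions

**Scope of optimality.** Theorem 2 matches the modulus term in the worst case over $(p,q)$, for each loss and each confidence level with $u\le m$. Particular pairs can be easier, as the corollaries show. We do not claim that the bias term $\beta$ is minimax optimal.

**Constants.** Our constants are not optimized and are larger than those in (1). Tapering also has a cost of its own, since the effective sample size $1/\sum_iw_i^2$ is about $5m/9$.

**Nonconvex models and computation.** Theorem 1 needs no convexity, but our bound on $\Omega$ for log loss does. Bounding the modulus for nonconvex generative models remains open here. As in (1), all guarantees assume that the loss minimizations are solved exactly.
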